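\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}_n}
\newcommand{\Hol}{\mathbb{H}_n}
\newcommand{\tF}{\tilde F}
\newcommand{\tB}{\tilde B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Linear Rank Thresholds for Local Minima in\\ Weighted Rank Reduction of Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global guarantees are proved for the local minima of the weighted nearest low-rank correlation matrix problem. Suppose that the target is a correlation matrix, and that the weights are positive and differ by a factor of at most $\kappa$. We show that every local minimum with $d>(2\kappa-1)r+\kappa+7$ factors fits at least as well as the global minimum with $r$ factors. If the target has rank $r$, then every local minimum with $d>\max(\kappa-1,1)\,r+7$ factors is the target itself. The bounds do not involve the size of the matrix, and the coefficients of $r$ are optimal for every $\kappa$. They are linear in $\kappa$, whereas the threshold for unconstrained low-rank factorization is known to be quadratic. With an explicit error term, the results extend to indefinite targets and to smooth strongly convex objective functions.
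\end{abstract}

\section{Introduction}

To calibrate a multi-factor interest rate model, one approximates a given matrix by a correlation matrix of low rank, and some entries usually matter more than others. Let $\Sym$ be the space of real symmetric $n\times n$ matrices, let $C\in\Sym$ have unit diagonal, and let $W_{ij}=W_{ji}>0$ be weights. The problem with $d$ factors reads
\begin{equation}\label{eq:problem}
\begin{tabular}{rl}
\textbf{Find} & $X\in\Sym$\\
\textbf{to minimize} & $\tF(X)=\frac12\sum_{i\ne j}W_{ij}(C_{ij}-X_{ij})^2$\\
\textbf{subject to} & $\rank(X)\le d$; \ $X_{ii}=1$, $i=1,\dots,n$; \ $X\succeq0$.
\end{tabular}
\end{equation}
Grubi\v{s}i\'c \& Pietersz (2005) write $X=YY^T$ and apply geometric optimisation to $Y$. Their algorithms accept any weights, but they are local methods. Their test for global optimality does not cover general entrywise weights, and it is silent about a local minimum that fails it. We ask how good a local minimum of the weighted problem must be.

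It can be poor. In Section \ref{sec:sharp} we find, for example, a $48\times48$ correlation matrix $C$ of rank $3$ and weights $W_{ij}\in\{1,3\}$ for which the problem with $d=4$ has a strict local minimum of value $672$, although the global minimum is $0$. We determine, to leading order in $r$, how many factors are needed to exclude such behaviour.

Let $\max W_{ij}\le\kappa\min W_{ij}$, and let $C$ be a correlation matrix. Our first result is that, if
\begin{equation}\label{eq:first}
d>(2\kappa-1)\,r+\kappa+7,
\end{equation}
then \emph{every local minimum with $d$ factors is at least as good as the global minimum with $r$ factors}. Nothing is assumed about the rank or the spectrum of $C$. Our second result is that, if $C$ has rank at most $r$ and
\begin{equation}\label{eq:second}
d>\max(\kappa-1,1)\,r+7,
\end{equation}
then \emph{$C$ is the only local minimum}. Both results hold for every $n$ and for all second-order stationary points, with no exceptional set of data. Examples with two distinct weights show that the coefficients of $r$ cannot be lowered. If $C$ is indefinite, then the first result holds up to a factor $1+8\kappa/m^2$, where $m$ is the margin in (\ref{eq:first}).

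The linear dependence on $\kappa$ is due to the constraints. If the rows of $Y$ are left free and the objective function has condition number $\kappa$, then the rank needed to remove spurious stationary points grows like $\kappa^2$ (Zhang 2024). Thus the unit diagonal, although it removes directions of descent, improves the worst-case guarantee by an order in $\kappa$.

The plan is as follows. Section \ref{sec:lit} reviews earlier work. In Section \ref{sec:general}, the main theorems are stated for a general objective function. Their two ingredients are developed in Sections \ref{sec:second} and \ref{sec:trace}. In Section \ref{sec:distance}, we return to Problem (\ref{eq:problem}) and show that the thresholds are sharp. Section \ref{sec:concl} concludes. The longer proofs are collected in the appendices.

\section{Literature review}\label{sec:lit}

We discuss four lines of work, beginning with the most recent.

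First, extra dimensions are known to help in the related problem of recovering points from their squared distances. Following Criscitiello, McRae, Rebjock \& Boumal (2026) and Criscitiello (2026), Yan \& Zhao (2026) show that one extra dimension removes all spurious local minima. Their theorem is for complete, exact data with equal weights.

Second, Zhang (2024) considers $\tF(YY^T)$ with $Y\in\real^{n\times d}$ unconstrained, where $\tF$ is strongly convex with condition number $\kappa$. If the positive semidefinite minimizer has rank $r\le d$, then all second-order stationary points are optimal once $d>(\kappa-1)^2r/4$. His examples show that quadratic growth in $\kappa$ is unavoidable. This is the result closest to ours. It does not apply under a constraint on the diagonal. A linear dependence on $\kappa$ has been obtained in sparse and low-rank optimisation by Axiotis \& Sviridenko (2022), for a purpose-built algorithm that changes its regularization as it runs.

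Third, much is known for a \emph{linear} objective function on correlation matrices. For almost all costs, second-order stationary points are optimal when $d$ exceeds about $\sqrt{2n}$ (Boumal, Voroninski \& Bandeira 2020). This order is necessary (Waldspurger \& Waters 2020), and for exceptional costs spurious local minima persist up to $d=n/2$ (O'Carroll, Srinivas \& Vijayaraghavan 2022). Mei, Misiakiewicz, Montanari \& Oliveira (2017) bound the error by a fraction $O(1/d)$ of the range of the objective function. Rakoto Endor \& Waldspurger (2024) give a sharp condition in terms of the conditioning of the dual solution.

Fourth, Problem (\ref{eq:problem}) itself has been treated by majorized penalties (Gao \& Sun 2010), by geometric optimisation (Grubi\v{s}i\'c \& Pietersz 2005), by majorization (Pietersz \& Groenen 2004) and by Lagrange multipliers (Zhang \& Wu 2003). In this literature, global optimality is checked afterwards by duality, and the check may be inconclusive. We know of no earlier theorem that compares all local minima of the weighted problem with a global minimum of lower rank.

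\subsection{Origin of the techniques}

We borrow three devices. Averaging the Hessian over projected Gaussian directions is taken from the work on linear objective functions; see Mei et al.\ (2017) and McRae \& Boumal (2024). The positive map in Lemma \ref{lem:acute} is modelled on that of Criscitiello et al.\ (2026), and the lemma is akin to the positivity of the stress matrix in Criscitiello (2026). Eigenvalue comparisons of Eckart--Young type underlie the results of both Zhang \& Wu (2003) and Zhang (2024).

What we add is to confine the random directions to the weakest factors, to control multiplier matrices that may be indefinite, and to use the trace in the eigenvalue comparison.

\section{Global guarantees for a general objective function}\label{sec:general}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\circ$ for the entrywise product, and $\diag(S)$ for the diagonal part of a matrix $S$. The space of symmetric matrices with zero diagonal is denoted by $\Hol$.

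It is useful to allow any positive diagonal. Fix $w_1,\dots,w_n>0$, denote row $i$ of $Y$ by $Y_i$, and put
\begin{align*}
C_{n,d}&=\{X\in\Sym:\ X\succeq0,\ \rank(X)\le d,\ X_{ii}=w_i\text{ for all }i\},\\
T_{n,d}&=\{Y\in\real^{n\times d}:\ \|Y_i\|^2=w_i\text{ for all }i\}.
\end{align*}
Correlation matrices correspond to $w_i=1$. Let $\tF$ be twice continuously differentiable on the symmetric matrices with this diagonal, so that its gradient $\nabla\tF$ takes values in $\Hol$. Throughout, we assume that
\begin{equation}\label{eq:cond}
\|T\|^2\le D^2\tF(X)[T,T]\le\kappa\|T\|^2\qquad(X\in C_{n,n},\ T\in\Hol).
\end{equation}
Any other positive lower bound is reduced to $1$ by scaling $\tF$. Let $X^*$ be the unique minimizer of $\tF$ on the convex set $C_{n,n}$, and for $r\ge1$ define
\[
F_r^*=\min_{X\in C_{n,r}}\tF(X),\qquad g=\|\nabla\tF(X^*)\|.
\]
If $\tF$ is a squared distance to a matrix in $C_{n,n}$, then $g=0$.

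Put $F(Y)=\tF(YY^T)$. We call $Y\in T_{n,d}$ \emph{second-order stationary} if the Riemannian gradient of $F$ vanishes at $Y$ and the Riemannian Hessian is positive semidefinite. If $YY^T$ is a local minimum of $\tF$ on $C_{n,d}$, then $Y$ is a local minimum of $F$, and so it is second-order stationary.

The next two theorems are proved in Appendices \ref{app:compare} and \ref{app:recover}.

\begin{theorem}\label{thm:compare}
Assume (\ref{eq:cond}), and suppose that $m=d-(2\kappa-1)r-\kappa-7$ is positive. Then every second-order stationary point $Y\in T_{n,d}$ satisfies
\[
F(Y)\le F_r^*+\frac{4g^2}{m^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:recover}
Assume (\ref{eq:cond}) and $\rank(X^*)\le r$, and suppose that $m=d-\max(\kappa-1,1)\,r-7$ is positive. Then every second-order stationary point $Y\in T_{n,d}$ satisfies
\[
\|YY^T-X^*\|\le\frac{3g}{m}.
\]
\end{theorem}

\subsection{Basic idea}

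Let $X=YY^T$, and let $X'$ be a competitor of rank $r$. Let $\tau$ be the part of the trace of $X'$ that lies outside the range of $X$, and let $\sigma$ be the size of the small positive eigenvalues of $X$. Moving from $X$ to $X'$ gives a first-order gain and a second-order loss. The gain is at most about $\kappa\sigma\tau$, for otherwise a weak factor of $Y$ could profitably be tilted towards $X'$. The loss is at least $\frac12\|X'-X\|^2$. Since $X'$ carries the same trace as $X$ in only $r$ directions, this is at least about $\frac12(1+d/r)\sigma\tau$. The two balance at $d=(2\kappa-1)r$.

The difficulty is that a tilt must respect $n$ constraints. We show that these together cost only a number of factors that is independent of $n$ and $r$.

\section{Second-order conditions on the product of spheres}\label{sec:second}

\subsection{Lagrange multipliers and the Hessian}

Let $Y\in T_{n,d}$, $X=YY^T$ and $R=-\nabla\tF(X)\in\Hol$. A tangent at $Y$ is a matrix $\Delta$ with $\Delta_i\perp Y_i$ for all $i$. The derivative of $F$ along $\Delta$ is $-2\ip{RY}{\Delta}$. Hence $Y$ is stationary if and only if there is a diagonal matrix $\lambda$ with
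\[
MY=0,\qquad M:=R+\lambda .
\]
Suppose this holds, and take a curve in $T_{n,d}$ through $Y$ with velocity $\Delta$. The matrix $\ddot X=\ddot YY^T+Y\ddot Y^T+2\Delta\Delta^T$ has zero diagonal, so $\ip{R}{\ddot X}=\ip{M}{\ddot X}=2\ip{M}{\Delta\Delta^T}$. Therefore
\begin{equation}\label{eq:hess}
\mathrm{Hess}\,F(\Delta,\Delta)=D^2\tF(X)[T,T]-2\ip{M}{\Delta\Delta^T},\qquad T=\Delta Y^T+Y\Delta^T .
\end{equation}

For the rest of this section, $Y$ is second-order stationary. By (\ref{eq:cond}) and (\ref{eq:hess}), every tangent satisfies
\begin{equation}\label{eq:soc}
\ip{M}{\Delta\Delta^T}\le\kappa\Big(\tr(\Delta^T\Delta\,Y^TY)+\tr\big((Y^T\Delta)^2\big)\Big).
\end{equation}
The lower bound in (\ref{eq:cond}) gives, for every $X'\in C_{n,n}$,
\begin{equation}\label{eq:gain}
\ip{M}{X'}=\ip{R}{X'-X}\ge\tF(X)-\tF(X')+\tfrac12\|X'-X\|^2 .
\end{equation}

The rank-deficient case is standard; see Journ\'ee, Bach, Absil \& Sepulchre (2010). If $Yv=0$ with $v\ne0$, then the tangents $\Delta=\eta v^T$, $\eta\in\real^n$, give $M\preceq0$ in (\ref{eq:soc}), and then $X=X^*$ by (\ref{eq:gain}). Both main theorems hold in that case.

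We therefore assume that $\rank(Y)=d$, and we use the following notation. The positive eigenvalues of $X$ are $\sigma_1\le\dots\le\sigma_d$. The orthogonal projector onto the kernel of $X$ is $Q$, so that $M=QMQ$. Finally,
\[
s_j=\sigma_1+\dots+\sigma_j,\qquad \tau(X')=\tr(QX'),\qquad E=X^*-X .
\]

\subsection{Tilting the weakest factors}

The first lemma comes from averaging (\ref{eq:soc}) over tangents that move only the $j-1$ weakest factors. Its proof is in Appendix \ref{app:average}.

\begin{lemma}\label{lem:average}
Let $B\succeq0$ satisfy $BY=0$, and let $2\le j\le d$. Then there is a matrix $\tB\succeq0$ with $\diag(\tB)=\diag(B)$ and $\|\tB\|\le\|B\|$ such that
\[
(j-3)\ip{M}{B}+\ip{M}{\tB}\le\kappa\,s_j\tr B .
\]
\end{lemma}

The term $\ip{M}{\tB}$ is caused by the constraints. It must be bounded from below without knowledge of the sign of $M$ or the size of $\lambda$.

\subsection{Normal and tangent spaces}\label{sec:normal}

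Let $\mathcal T=\{T\in\Hol:QTQ=0\}$, and let $\Pi$ be the orthogonal projection of $\Hol$ onto the orthogonal complement of $\mathcal T$ in $\Hol$. For $T\in\mathcal T$ we have $\ip{R}{T}=\ip{M}{T}=0$, so $\Pi R=R$. The next lemma says that the normal components of two feasible directions never make an obtuse angle. Its proof is in Appendix \ref{app:acute}.

\begin{lemma}\label{lem:acute}
If $H_1,H_2\in\Hol$ satisfy $QH_1Q\succeq0$ and $QH_2Q\succeq0$, then $\ip{\Pi H_1}{\Pi H_2}\ge0$.
\end{lemma}

\subsection{A bound on the first-order gain}

\begin{proposition}\label{prop:key}
For every $X'\in C_{n,n}$ and $2\le j\le d$,
\[
(j-3)\ip{M}{X'}\le\kappa\,s_j\,\tau(X')+\sqrt2\,\|R-E\|\,\|X'-X\| .
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:average} to $B=QX'Q=Q(X'-X)Q$. Then $\ip{M}{B}=\ip{M}{X'}$ and $\tr B=\tau(X')$. Put
\[
H=(X'-X-B)+\tB .
\]
This matrix has zero diagonal, and $QHQ=Q\tB Q\succeq0$. The matrices $X'-X-B$ and $B$ are orthogonal, so
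\[
\|H\|\le\|X'-X-B\|+\|B\|\le\sqrt2\,\|X'-X\| .
\]
Since $QEQ=QX^*Q\succeq0$, Lemma \ref{lem:acute} gives $\ip{E}{\Pi H}\ge0$. Hence
\[
\ip{M}{\tB}=\ip{M}{H}=\ip{R}{H}=\ip{R}{\Pi H}\ge\ip{R-E}{\Pi H}\ge-\|R-E\|\,\|H\| . \qedhere
\]
\end{proof}

The quantity $\|R-E\|$ is controlled by the curvature of $\tF$ between $X$ and $X^*$.

\begin{lemma}\label{lem:u}
Put $e=\|E\|$ and $\gamma=\sqrt{\kappa-1}$. There is a number $u\ge0$ such that
\[
\ip{M}{X^*}\ge e^2+u^2\qquad\text{and}\qquad\|R-E\|\le\gamma u+g .
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the average of the Hessian of $\tF$ over the segment from $X$ to $X^*$. It is a symmetric operator on $\Hol$ with spectrum in $[1,\kappa]$, and $R=\mathcal HE-\nabla\tF(X^*)$. Put $u^2=\ip{E}{\mathcal HE-E}$. Then $\|\mathcal HE-E\|^2\le\gamma^2u^2$, which gives the second inequality. Moreover,
\[
\ip{M}{X^*}=\ip{R}{E}=e^2+u^2+\ip{\nabla\tF(X^*)}{X-X^*},
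\]
and the last term is non-negative by the optimality of $X^*$.
\end{proof}

\section{Matrices of equal trace}\label{sec:trace}

\subsection{A bound on the second-order loss}

The following lemma uses only that $X$ and $X'$ have the same trace. Its proof is in Appendix \ref{app:spectral}.

\begin{lemma}\label{lem:spectral}
Let $X\succeq0$ have rank $d$, with $\sigma_j$, $s_j$ and $Q$ as above. Let $X'\succeq0$ have rank at most $r<d$, and suppose that $\tr X'=\tr X$. Put $k=d-r$, $D=\|X'-X\|$ and $\tau=\tr(QX')$.
\begin{enumerate}
\item[(i)] We have $s_k\sqrt d\le\sqrt{kr}\,D$.
\item[(ii)] Let $\theta\ge2$ and $\alpha\ge0$. If $(j-\alpha)D^2\le\theta s_j\tau$ for $j=k,\dots,d$, then
\[
d\le(\theta-1)r+\frac{\theta}{\theta-1}\,\alpha .
\]
\item[(iii)] We have $D^2\ge(1+d/r)\,\sigma_1\tau$.
\end{enumerate}
\end{lemma}

\subsection{The case of a single trace constraint}

If only the trace is prescribed, as for real density matrices, then no averaging is needed, and the additive constants and error terms disappear. Fixing this one number already turns the quadratic threshold of Zhang (2024) into a linear one.

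\begin{proposition}\label{prop:trace}
Let $K=\{X\succeq0:\tr X=1\}$, and let $\tF$ satisfy the bounds in (\ref{eq:cond}) for all $X\in K$ and all $T\in\Sym$ of trace zero. Let $Y$ be a second-order stationary point of $\tF(YY^T)$ on the sphere $\{Y\in\real^{n\times d}:\|Y\|=1\}$, and let $r<d$.
\begin{enumerate}
\item[(i)] If $d\ge(2\kappa-1)r$, then $\tF(YY^T)\le\tF(X')$ for all $X'\in K$ of rank at most $r$.
\item[(ii)] If the minimizer $X^*$ of $\tF$ on $K$ has rank at most $r$, and $d>(\kappa-1)r$, then $YY^T=X^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replace $\Hol$ by the symmetric matrices of trace zero, and $\lambda$ by a multiple of the identity. Then (\ref{eq:soc}), (\ref{eq:gain}), Lemma \ref{lem:u} and the treatment of rank-deficient $Y$ are unchanged. Let $\rank(Y)=d$, and let $v$ be a unit eigenvector of $Y^TY$ for $\sigma_1$. For $\eta$ in the range of $Q$, the matrix $\eta v^T$ is a tangent, and (\ref{eq:soc}) gives $M\preceq\kappa\sigma_1Q$. By Lemma \ref{lem:spectral}(iii), every $X'\in K$ of rank at most $r$ satisfies
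\[
\ip{M}{X'}\le\frac{\kappa r}{d+r}\,\|X'-X\|^2 .
\]
Part (i) now follows from (\ref{eq:gain}), and part (ii) from $\ip{M}{X^*}\ge\|X^*-X\|^2$.
\end{proof}

\section{A special case: Weighted distance minimization}\label{sec:distance}

\subsection{The guarantees}

We return to Problem (\ref{eq:problem}). Weights of product form can be absorbed in the diagonal, so it suffices to assume that
\begin{equation}\label{eq:weights}
w_iw_j\le W_{ij}\le\kappa\,w_iw_j\qquad(i\ne j)
\end{equation}
for some positive numbers $w_1,\dots,w_n$. This always holds with $\kappa=\max W_{ij}/\min W_{ij}$, and it may hold with a much smaller $\kappa$.

\begin{theorem}\label{thm:weighted}
Let the weights satisfy (\ref{eq:weights}), and let $F_r^*$ be the optimal value of Problem (\ref{eq:problem}) with $r$ factors. Let $Y$ be a second-order stationary point of $F(Y)=\tF(YY^T)$ on the $n\times d$ matrices with rows of unit length.
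\begin{enumerate}
\item[(i)] If $C\succeq0$ and $d>(2\kappa-1)r+\kappa+7$, then $F(Y)\le F_r^*$.
\item[(ii)] If $C\succeq0$, $\rank(C)\le r$ and $d>\max(\kappa-1,1)\,r+7$, then $YY^T=C$.
\item[(iii)] For any $C\in\Sym$ with unit diagonal, if $m=d-(2\kappa-1)r-\kappa-7>0$, then
\[
F(Y)\le F_r^*+\frac{8\kappa}{m^2}F_n^*\le\Big(1+\frac{8\kappa}{m^2}\Big)F_r^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Multiply row $i$ of $Y$ by $\sqrt{w_i}$, and $C_{ij}$ by $\sqrt{w_iw_j}$. This change of variables preserves ranks, positive semidefiniteness and second-order stationarity. The new weights $W_{ij}/(w_iw_j)$ lie in $[1,\kappa]$, so (\ref{eq:cond}) holds and $g^2\le2\kappa\tF(X^*)=2\kappa F_n^*$. If $C\succeq0$, then $X^*=C$ and $g=0$. Now apply Theorems \ref{thm:compare} and \ref{thm:recover}.
\end{proof}

\subsection{Sharpness of the thresholds}\label{sec:sharp}

The examples for the next theorem are constructed in Appendix \ref{app:sharp}.

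\begin{theorem}\label{thm:sharp}
Let $\kappa>1$, $3\le r\le d$ and $n=4dr$. There are weights $W_{ij}\in\{1,\kappa\}$ with the following properties.
\begin{enumerate}
\item[(i)] If $d<(2\kappa-1)(r-1)+2$, then for some correlation matrix $C$, Problem (\ref{eq:problem}) has a strict local minimum of value greater than $F_r^*$.
\item[(ii)] If $d<(\kappa-1)(r-1)+1$, then $C$ can be taken of rank $r$.
\end{enumerate}
If all objective functions $\frac12\ip{X-C}{\mathcal H(X-C)}$ that satisfy (\ref{eq:cond}) are admitted, then (i) holds for $d<(2\kappa-1)r+1$, and (ii) holds for $d<(\kappa-1)r+1$.
\end{theorem}

A target of rank $r$ cannot be matched with fewer than $r$ factors. Together with Theorem \ref{thm:sharp}, this shows that the coefficients $2\kappa-1$ and $\max(\kappa-1,1)$ are optimal for every $\kappa\ge1$. For general quadratic norms with $\kappa\ge2$ and $r\ge3$, the threshold for recovery is located to within seven factors. The example of the introduction is case (ii) with $\kappa=r=3$ and $d=4$.

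\subsection{Indefinite targets}

Some error term is necessary in Theorem \ref{thm:weighted}(iii), even for equal weights. Let $d\ge2$ and $d(d+3)/2\le n$. Waldspurger \& Waters (2020, Corollary 1 and Remark 2) give a cost $\ip{K}{X}$ whose unique minimizer among correlation matrices has rank one, and which has a non-optimal local minimum with $d$ factors that is non-degenerate modulo rotations. We may take $K\in\Hol$. For $C=I-tK$ and unit weights, $\tF/t$ equals $\ip{K}{X}+\|X-I\|^2/(2t)$ up to a constant. For large $t$ the local minimum persists, and its value exceeds $F_1^*$.

\subsection{Connection with the algorithms}

From any starting point, the Riemannian trust-region method on $T_{n,d}$ meets the first- and second-order conditions to any given tolerance (Boumal, Absil \& Cartis 2019). As the tolerance tends to zero, the limit points are second-order stationary, and Theorem \ref{thm:weighted} applies to them.

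Grubi\v{s}i\'c \& Pietersz (2005) optimise over the Cholesky manifold, which consists of the lower-triangular $Y\in T_{n,d}$ with $Y_{11}=1$. Where the first $d-1$ rows of $Y$ are independent, this manifold is a local slice for the rotations $Y\mapsto YO$. At such points the second-order conditions on the two manifolds agree, so our results apply. We make no claim about its other points.

\section{Conclusions}\label{sec:concl}

For a correlation matrix as target and positive weights within a factor $\kappa$, every local minimum with $(2\kappa-1)r+O(\kappa)$ factors is as good as the best fit with $r$ factors. A target of rank $r$ is recovered exactly with $\max(\kappa-1,1)\,r+O(1)$ factors. Both coefficients of $r$ are optimal. We have not optimised the additive constants, which matter for the very small ranks that are common in finance. Zero weights are not covered, and by Theorem \ref{thm:sharp} no bound in terms of $r$ alone can hold for all weights when $r\ge3$.

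\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Axiotis, K. \& Sviridenko, M. (2022), Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime, \emph{Proc.\ ICML}.

Boumal, N., Absil, P.-A. \& Cartis, C. (2019), Global rates of convergence for nonconvex optimization on manifolds, \emph{IMA J.\ Numer.\ Anal.} 39.

Boumal, N., Voroninski, V. \& Bandeira, A.~S. (2020), Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs, \emph{Comm.\ Pure Appl.\ Math.} 73.

Criscitiello, C. (2026), Doubling the dimension yields a benign landscape for the squared-stress, arXiv:2608.16799.

Criscitiello, C., McRae, A.~D., Rebjock, Q. \& Boumal, N. (2026), Sensor network localization has a benign landscape after low-dimensional relaxation, \emph{Math.\ Program.}; arXiv:2507.15662.

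Gao, Y. \& Sun, D. (2010), A majorized penalty approach for calibrating rank constrained correlation matrix problems, preprint, National University of Singapore.

Grubi\v{s}i\'c, I. \& Pietersz, R. (2005), Efficient rank reduction of correlation matrices, arXiv:cond-mat/0403477.

Journ\'ee, M., Bach, F., Absil, P.-A. \& Sepulchre, R. (2010), Low-rank optimization on the cone of positive semidefinite matrices, \emph{SIAM J.\ Optim.} 20.

McRae, A.~D. \& Boumal, N. (2024), Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, \emph{SIAM J.\ Optim.} 34.

Mei, S., Misiakiewicz, T., Montanari, A. \& Oliveira, R.~I. (2017), Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, \emph{Proc.\ COLT}.

O'Carroll, L., Srinivas, V. \& Vijayaraghavan, A. (2022), The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound, arXiv:2211.12389.

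Pietersz, R. \& Groenen, P.~J.~F. (2004), Rank reduction of correlation matrices by majorization, \emph{Quant.\ Finance} 4.

Rakoto Endor, F. \& Waldspurger, I. (2024), Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs, arXiv:2411.03103.

Waldspurger, I. \& Waters, A. (2020), Rank optimality for the Burer--Monteiro factorization, \emph{SIAM J.\ Optim.} 30; numbering as in arXiv:1812.03046.

Yan, L. \& Zhao, H. (2026), One extra dimension suffices for the complete-graph squared-stress, arXiv:2610.06531.

Zhang, R.~Y. (2024), Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization, \emph{Math.\ Program.}; arXiv:2207.01789.

Zhang, Z. \& Wu, L. (2003), Optimal low-rank approximation to a correlation matrix, \emph{Linear Algebra Appl.} 364.
\endgroup

\appendix

\section{Proof of Lemma \ref{lem:average}}\label{app:average}

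A rotation of $Y$ changes neither $X$ nor $M$. So we may assume that $Y^TY$ is diagonal, with entries $\sigma_1,\dots,\sigma_d$. Put $p=j-1$, and let $V$ consist of the first $p$ columns of $Y$. Write row $i$ of $V$ as $\rho_i\nu_i^T$, with $\rho_i\ge0$ and $\nu_i\in\real^p$ a unit vector, chosen arbitrarily if $\rho_i=0$. Define
\[
N_{il}=\nu_i^T\nu_l,\qquad \tB=B\circ N\circ N .
\]
By the Schur product theorem, $\tB\succeq0$. Since $N_{ii}=1$ and $|N_{il}|\le1$, we have $\diag(\tB)=\diag(B)$ and $\|\tB\|\le\|B\|$.

Write $B=ZZ^T$, where $Z\in\real^{n\times n}$ has rows $z_i^T$. From $BY=0$ we obtain $V^TZ=0$. Let $G$ be a $p\times n$ matrix of independent standard normal variables, and put
\[
u_i=(I_p-\nu_i\nu_i^T)\,Gz_i .
\]
Let $U$ have rows $u_i^T$, and let $\Delta=(U\ \ 0)\in\real^{n\times d}$. As $u_i\perp\nu_i$, the matrix $\Delta$ is a tangent. We take the expectation of each term in (\ref{eq:soc}).

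First,
\[
\mathbb E\,u_i^Tu_l=B_{il}\tr\big((I_p-\nu_i\nu_i^T)(I_p-\nu_l\nu_l^T)\big)=B_{il}(p-2+N_{il}^2),
\]
so that $\mathbb E\ip{M}{\Delta\Delta^T}=(j-3)\ip{M}{B}+\ip{M}{\tB}$.

Second,
\[
\mathbb E\tr(\Delta^T\Delta\,Y^TY)=\sum_iB_{ii}\tr\big((I_p-\nu_i\nu_i^T)V^TV\big)\le s_p\tr B .
\]

Third, only the first $p$ columns of $Y^T\Delta$ are non-zero, so $\tr((Y^T\Delta)^2)=\tr((V^TU)^2)$. Because $V^TZ=0$,
\[
V^TU=-\sum_i\rho_i\,(\nu_i^TGz_i)\,\nu_i\nu_i^T .
\]
It follows that
\[
\mathbb E\tr\big((V^TU)^2\big)=\sum_{i,l}\rho_i\rho_lN_{il}^3B_{il}=\ip{VV^T}{\tB}\le\sigma_p\tr\tB=\sigma_p\tr B .
\]

Since $s_p+\sigma_p\le s_j$, the lemma follows from (\ref{eq:soc}).\hfill$\Box$

\section{Proof of Lemma \ref{lem:acute}}\label{app:acute}

No row of $Y$ vanishes, so no coordinate vector lies in the kernel of $X$. Hence $q=\max_iQ_{ii}<1$. The map $\Gamma(S)=Q\diag(S)Q$ preserves positive semidefiniteness, and $\tr\Gamma(S)\le q\tr S$ for $S\succeq0$. Therefore the series
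\[
S=\sum_{l\ge0}\Gamma^l(QH_1Q)
\]
converges. Its sum satisfies $S\succeq0$, $S=QSQ$ and $S-\Gamma(S)=QH_1Q$.

Put $S^\circ=S-\diag(S)\in\Hol$. Then $QS^\circ Q=QH_1Q$, so $H_1-S^\circ\in\mathcal T$. For every $H\in\Hol$,
\[
\ip{S^\circ}{H}=\ip{S}{H}=\ip{S}{QHQ}.
\]
This vanishes for $H\in\mathcal T$, which shows that $\Pi H_1=S^\circ$. Taking $H=H_2$ gives $\ip{\Pi H_1}{\Pi H_2}=\ip{S}{QH_2Q}\ge0$.\hfill$\Box$

\section{Proof of Lemma \ref{lem:spectral}}\label{app:spectral}

The ranks of $X$ and $X'$ differ, so $D>0$.

\emph{Proof of (i).} The range of $X$ meets the kernel of $X'$ in a space of dimension at least $k$. Let $P_0$ be the orthogonal projector onto a $k$-dimensional subspace of this intersection, and put $t=\tr(P_0X)$. By Ky Fan's minimum principle, $t\ge s_k$. Let $P_1$ be the orthogonal projector onto the range of $X'$. Then $P_0P_1=0$, and
\[
\ip{P_0}{X'-X}=-t,\qquad\ip{P_1}{X'-X}=\tr X-\tr(P_1X)\ge t .
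\]
Bessel's inequality gives $D^2\ge t^2/k+t^2/r\ge s_k^2\,d/(kr)$.

\emph{Proof of (ii).} If $\tau=0$, then the hypothesis for $j=d$ gives $d\le\alpha$, and we are done. Otherwise, multiply $X$ and $X'$ by a common positive number so that $D^2=\theta\tau$. The hypothesis is homogeneous, and it becomes
\begin{equation}\label{eq:sj}
s_j\ge j-\alpha\qquad(j=k,\dots,d).
\end{equation}
Put $a=\theta/2\ge1$, $c=a-1$ and $K=X+aQ+cI$. Since the traces agree,
\[
0=D^2-2a\tau=\|X\|^2+2c\tr X+\|X'\|^2-2\ip{K}{X'} .
\]
By von Neumann's trace inequality, $2\ip{K}{X'}-\|X'\|^2$ is at most the sum of the squares of the $r$ largest eigenvalues of $K$. The eigenvalues of $K$ are the numbers $\sigma_i+c$, together with $n-d$ copies of $a+c$. Therefore
\begin{equation}\label{eq:sum}
0\ge\sum_{i\le k}\phi(\sigma_i)+\sum_{i>k}\psi(\sigma_i),
\end{equation}
where
\[
\phi(\sigma)=\sigma^2+2c\sigma,\qquad\psi(\sigma)=\phi(\sigma)-(\max(\sigma,a)+c)^2 .
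\]
We have $\phi(\sigma)=(\sigma-1)^2+\theta\sigma-1\ge\theta\sigma-1$. The function $\psi$ equals $\phi-(\theta-1)^2$ on $[0,a]$, where it increases, and it is constant on $[a,\infty)$. As $a\ge1$,
\[
\psi(\sigma)\ge\psi(\min(\sigma,1))\ge\theta\min(\sigma,1)-1-(\theta-1)^2 .
\]
Substitution into (\ref{eq:sum}) yields
\[
0\ge\theta\Big(s_k+\sum_{i>k}\min(\sigma_i,1)\Big)-d-(\theta-1)^2r .
\]
The $\sigma_i$ are ordered, so the bracket equals $s_j+d-j$ for some $j\in\{k,\dots,d\}$. By (\ref{eq:sj}) it is at least $d-\alpha$. Hence $(\theta-1)d\le(\theta-1)^2r+\theta\alpha$.

\emph{Proof of (iii).} Suppose the inequality fails. Since $1+d/r>2$, there is a $\theta$ with $2\le\theta<1+d/r$ and $D^2\le\theta\sigma_1\tau$. As $s_j\ge j\sigma_1$, part (ii) applies with $\alpha=0$. It gives $d\le(\theta-1)r<d$, a contradiction.\hfill$\Box$

\section{Proof of Theorem \ref{thm:compare}}\label{app:compare}

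As explained in Section \ref{sec:second}, we may assume that $\rank(Y)=d$. Let $X'\in C_{n,r}$ attain $F_r^*$, let $D=\|X'-X\|$, and take $e$, $u$, $\gamma$ from Lemma \ref{lem:u}. Put $k=d-r$ and $k_0=\kappa+7+m$. Then
\begin{equation}\label{eq:k}
k=2\gamma^2r+k_0,\qquad k_0>\gamma^2+8\ge\max(6+\sqrt2\gamma,\ 4\gamma).
\end{equation}

\emph{Step 1.} We show that
\begin{equation}\label{eq:residual}
\sqrt2\,\|R-E\|\le\frac\kappa2D+2g .
\end{equation}
If $E=0$, then $\|R-E\|=g$ and (\ref{eq:residual}) holds. Let $e>0$. The matrix $E$ has trace zero and $I-Q$ is a projector of rank $d$, so
\[
\tau(X^*)=\tr(QE)=-\ip{I-Q}{E}\le\sqrt d\,e .
\]
Apply Proposition \ref{prop:key} to $X^*$, with $j=k$. By Lemma \ref{lem:u} and $e^2+u^2\ge2eu$,
\[
2(k-3)eu\le\kappa s_k\sqrt d\,e+\sqrt2(\gamma u+g)e .
\]
Divide by $e$, and use Lemma \ref{lem:spectral}(i) and $k_0\ge6+\sqrt2\gamma$. This gives
\[
(2k-k_0)\,u\le\kappa\sqrt{kr}\,D+\sqrt2\,g .
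\]
By (\ref{eq:k}),
\[
\sqrt2\gamma\sqrt{kr}=\sqrt{k(k-k_0)}\le\tfrac12(2k-k_0)\qquad\text{and}\qquad2\gamma\le\tfrac12(2k-k_0).
\]
Hence $\sqrt2\gamma u\le\frac12\kappa D+\frac12g$. Since $\|R-E\|\le\gamma u+g$ and $\frac12+\sqrt2<2$, we obtain (\ref{eq:residual}).

\emph{Step 2.} Put $\delta=\tF(X)-\tF(X')$, and suppose that $\delta>4g^2/m^2$. Combine (\ref{eq:gain}), Proposition \ref{prop:key} and (\ref{eq:residual}). For $j=k,\dots,d$ we find
\[
(j-3)\Big(\delta+\frac{D^2}2\Big)\le\kappa s_j\tau(X')+\frac\kappa2D^2+2gD .
\]
The last term satisfies
\[
2gD\le m\sqrt\delta\,D\le(k-3)\delta+\frac{m^2D^2}{4(k-3)} .
\]
As $j\ge k$ and $\delta>0$, it follows that
\[
(j-\alpha)D^2\le2\kappa s_j\tau(X'),\qquad\alpha=3+\kappa+\frac{m^2}{2(k-3)} .
\]
Because $k-3>m$, we have $\alpha<3+\kappa+m/2$. Lemma \ref{lem:spectral}(ii), with $\theta=2\kappa$, now gives
\[
d-(2\kappa-1)r<\frac{2\kappa}{2\kappa-1}\Big(3+\kappa+\frac m2\Big)\le3+\kappa+\frac{3+\kappa}{2\kappa-1}+m\le\kappa+7+m .
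\]
This contradicts the definition of $m$.\hfill$\Box$

\section{Proof of Theorem \ref{thm:recover}}\label{app:recover}

Replacing $\kappa$ by $\max(\kappa,2)$ preserves both (\ref{eq:cond}) and $m$, so let $\kappa\ge2$. Again we may assume that $\rank(Y)=d$. Since $d>r$, we then have $e>0$. Put $k=d-r$. For $j=k,\dots,d$,
\[
j-3\ge(\kappa-2)r+4\ge\gamma^2 .
\]
Proposition \ref{prop:key}, applied to $X^*$, and Lemma \ref{lem:u} give
\[
(j-3)(e^2+u^2)\le\kappa s_j\tau(X^*)+\sqrt2\gamma ue+\sqrt2ge .
\]
Here $\sqrt2\gamma ue\le\gamma^2u^2+e^2/2\le(j-3)u^2+e^2/2$. Therefore
\[
(j-\alpha)e^2\le\kappa s_j\tau(X^*),\qquad\alpha=\frac72+\frac{\sqrt2\,g}{e} .
\]
Apply Lemma \ref{lem:spectral}(ii) with $X'=X^*$ and $\theta=\kappa$. As $\kappa/(\kappa-1)\le2$, we obtain
\[
d\le(\kappa-1)r+7+\frac{2\sqrt2\,g}{e} .
\]
Thus $me\le2\sqrt2\,g\le3g$.\hfill$\Box$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

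\emph{The construction.} Label the $n=4dr$ indices by the quadruples
\[
i=(a_i,b_i,\epsilon_i,\zeta_i)\in\{1,\dots,d\}\times\{1,\dots,r\}\times\{\pm1\}\times\{\pm1\}.
\]
The four indices with the same pair $(a,b)$ form a \emph{cell}. Let $Y_i$ be $\epsilon_i$ times the $a_i$-th coordinate vector of $\real^d$, and let $Z_i$ be $\zeta_i$ times the $b_i$-th coordinate vector of $\real^r$. Then $Y^TY=4rI_d$ and $Z^TY=0$. The matrices $X=YY^T$ and $X'=ZZ^T$ are distinct correlation matrices, of ranks $d$ and $r$. For $\frac12<t\le1$, put
\[
C=(1-t)X+tX',\qquad
W_{ij}=\begin{cases}\kappa&\text{if }a_i\ne a_j\text{ and }b_i\ne b_j,\\ 1&\text{otherwise.}\end{cases}
\]
The matrix $X'-X$ vanishes wherever the weight is $\kappa$. Hence
\[
\tF(X)=\tfrac12t^2\|X'-X\|^2>\tfrac12(1-t)^2\|X'-X\|^2=\tF(X')\ge F_r^* .
\]
Moreover $R=t(X'-X)$, and $M=t(X'-X+4rI)$ satisfies $MY=0$. So $Y$ is stationary. We show that $X$ is a strict local minimum whenever
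\begin{equation}\label{eq:stable}
t(d+r-1)<\kappa(r-1)+1 .
\end{equation}
Part (i) then follows by taking $t$ close to $\frac12$, and part (ii) by taking $t=1$.

\emph{The Hessian.} By (\ref{eq:hess}), half the Hessian is
\begin{equation}\label{eq:q}
q(\Delta)=\tfrac12\sum_{i\ne j}W_{ij}T_{ij}^2-t\big(\|Z^T\Delta\|^2-\|Y^T\Delta\|^2+4r\|\Delta\|^2\big),
\end{equation}
with $T=\Delta Y^T+Y\Delta^T$. Put $p_i^a=\epsilon_i\Delta_{ia}$. Tangency means that $p_i^{a_i}=0$, and we have
\[
T_{ij}=\epsilon_i\epsilon_j\big(p_i^{a_j}+p_j^{a_i}\big),\qquad
(Z^T\Delta)_{ba}=\sum_{i:\,b_i=b}\epsilon_i\zeta_i\,p_i^a,\qquad
(Y^T\Delta)_{a'a}=\sum_{i:\,a_i=a'}p_i^a .
\]
Split each vector $p^a$ into a part that is constant on every cell and a part that sums to zero on every cell. This splits $\Delta$ into tangents $\bar\Delta+\hat\Delta$, with $Z^T\bar\Delta=0$ and $Y^T\hat\Delta=0$. The weights depend only on the cells, so $q(\Delta)=q(\bar\Delta)+q(\hat\Delta)$.

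Consider $\hat\Delta$. The products $p_i^{a_j}p_j^{a_i}$ cancel when summed over a pair of cells. For $a\ne a_i$, the weights $W_{ij}$ with $a_j=a$ sum to $4(\kappa(r-1)+1)$. So the first term of (\ref{eq:q}) equals $4(\kappa(r-1)+1)\|\hat\Delta\|^2$. Each entry of $Z^T\hat\Delta$ is a sum of at most $4(d-1)$ non-zero terms, whence $\|Z^T\hat\Delta\|^2\le4(d-1)\|\hat\Delta\|^2$. Therefore
\[
q(\hat\Delta)\ge4\big(\kappa(r-1)+1-t(d+r-1)\big)\|\hat\Delta\|^2,
\]
which by (\ref{eq:stable}) is positive unless $\hat\Delta=0$.

Consider $\bar\Delta$, with its matrix $T$, and put $K=Y^T\bar\Delta$. From $\frac12\|T\|^2=4r\|\bar\Delta\|^2+\tr(K^2)$ we obtain
\[
q(\bar\Delta)=\tfrac12\sum_{i\ne j}(W_{ij}-1)T_{ij}^2+(1-t)\big(4r\|\bar\Delta\|^2-\|K\|^2\big)+\tfrac12\|K+K^T\|^2 .
\]
All three terms are non-negative. Write $p^{a'}(a,b)$ for the value of $p^{a'}$ on the cell $(a,b)$. If the first term vanishes, then
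\[
p^{a'}(a,b)+p^{a}(a',b')=0\qquad(a\ne a',\ b\ne b').
\]
Since $r\ge3$, for any two values of $b$ there is a $b'$ different from both. Hence $p^{a'}(a,b)=\Omega_{aa'}$ does not depend on $b$, and $\Omega$ is skew-symmetric. In other words, $\bar\Delta=Y\Omega$.

The Hessian is thus positive semidefinite, and its kernel is the tangent space to the orbit of $Y$ under the orthogonal group $O_d$. So this orbit is a strict local minimum on $T_{n,d}/O_d$. The map $Y\mapsto YY^T$ induces a homeomorphism from this quotient onto $C_{n,d}$ (Grubi\v{s}i\'c \& Pietersz 2005, Section 3.2). Hence $X$ is a strict local minimum.

\emph{General quadratic norms.} Keep $Y$, $Z$ and $C$. Let $\mathcal H=\Pi+\kappa(I-\Pi)$, with $\Pi$ the projection of Section \ref{sec:normal} at $Y$. Since $X'-X+4rI$ annihilates $Y$, we have $\Pi(X'-X)=X'-X$. So $R$, $M$, $\tF(X)$ and $\tF(X')$ are unchanged. On the other hand $T\in\mathcal T$, so every $W_{ij}$ in (\ref{eq:q}) is replaced by $\kappa$. The same calculation applies, with $t(d+r-1)<\kappa r$ in place of (\ref{eq:stable}). This gives the last assertion of the theorem.\hfill$\Box$

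\end{document}
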